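# On the constants in Kolmogorov-type maximal inequalities for negatively superadditive dependent random variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far the tail bounds supplied by the Rosenthal-type inequality for negatively superadditive dependent (NSD) random variables can be improved. Under independence, the maximal inequalities of Kolmogorov, Doob and Ville hold with constant 1. We show that all three fail with this constant even for negatively associated (NA) random variables. For mean zero NSD summands, the best constant in Doob's inequality is 2, when all nonnegative nondecreasing convex test functions are allowed and the bound is evaluated at independent copies. For nonnegative NSD factors with means at most one, the best constant in Ville's inequality is $e$. For identically distributed summands with mean zero and finite positive variance, NSD can multiply the tail of the normalized maximal sum by exactly $e$, as first the sample size and then the level tend to infinity. The best constant in Kolmogorov's variance inequality is shown to lie between $\pi/(\pi-1)$ and $15/8$ for both NA and NSD mean zero summands. Its exact value remains open.

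**Keywords** Best constant · Kolmogorov's inequality · Negatively associated random variables · Negatively superadditive dependent random variables

## 1 Introduction

For random variables $X_1,\dots,X_n$, put $S_0=0$, $S_k=X_1+\dots+X_k$ and $M_n=\max_{0\le k\le n}|S_k|$. Many limit theorems carry over from independent to negatively dependent summands because the moments of $M_n$ can still be controlled. Shen et al. (2015) used a Rosenthal-type inequality in this way to prove complete consistency of a regression estimator and a weak law of large numbers. Our aim is to find out whether the resulting tail bounds can be sharpened to those of the independent case. We begin with the dependence concepts involved.

**Definition 1.1** (cf. Kemperman 1977; Hu 2000) Call $\phi:\mathbb R^n\to\mathbb R$ superadditive if $\phi(\mathbf x\vee\mathbf y)+\phi(\mathbf x\wedge\mathbf y)\ge\phi(\mathbf x)+\phi(\mathbf y)$ for all $\mathbf x,\mathbf y$. Let $X_1^*,\dots,X_n^*$ be independent, with $X_i^*$ distributed as $X_i$. The vector $(X_1,\dots,X_n)$ is negatively superadditive dependent (NSD) if
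$$E\phi(X_1,\dots,X_n)\le E\phi(X_1^*,\dots,X_n^*)$$
for every superadditive $\phi$ for which both sides exist.

**Definition 1.2** (cf. Joag-Dev and Proschan 1983) A random vector is negatively associated (NA) if any two bounded nondecreasing functions of disjoint sets of its coordinates have nonpositive covariance.

A sequence is NSD or NA if all its initial segments are. Christofides and Vaggelatou (2004) proved that NA implies NSD.

Let $\mathcal C$ be the class of nonnegative nondecreasing convex functions on $[0,\infty)$. A star will indicate that a quantity is computed from the $X_i^*$. For mean zero $X_i$, nonnegative $Y_i$ with $EY_i\le1$, and $x>0$, we consider the inequalities
$$x^2P(M_n\ge x)\le C\sum_{i=1}^nEX_i^2,\tag{1.1}$$
$$f(x)P(M_n\ge x)\le C\,Ef(|S_n^*|)\quad\text{for all }f\in\mathcal C,\tag{1.2}$$
$$xP(Y_1\cdots Y_k\ge x\text{ for some }k\ge1)\le C.\tag{1.3}$$
Under independence they hold with $C=1$, and are due to Kolmogorov, Doob and Ville respectively. Inequality (1.1) is the case $f(y)=y^2$ of (1.2). The star in (1.2) is needed, since a sum of nondegenerate NA variables may vanish identically.

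Matuła (1992) proved (1.1) for NA variables with $C=8$. Shao (2000) compared the one-sided maximum of NA sums with its independent version and obtained $EM_n^2\le2\sum EX_i^2$. The corresponding NSD results are in Hu (2000) and Wang et al. (2014), and form Lemma 2.2 of Shen et al. (2015). They give $C=2$ in (1.1). We know of no smaller constant in the literature, and of no earlier example showing that $C=1$ is impossible.

Our results on the best constants are as follows.

| Inequality | Independent | NA | NSD |
|---|---|---|---|
| (1.1) | $1$ | in $[\pi/(\pi-1),\,15/8]$ | in $[\pi/(\pi-1),\,15/8]$ |
| (1.2) | $1$ | in $[\pi/(\pi-1),\,2]$ | $2$ |
| (1.3) | $1$ | in $[2,\,e]$ | $e$ |

The upper bounds $2$ and $e$ follow quickly from the comparison theorem and results for independent variables, in particular that of Choi and Klass (1997). The main contribution is the construction of the examples. The factor $e$ is familiar as the loss in passing from convex moments to tails (Pinelis 1998; Bentkus 2004). The extremal operation behind it, collapsing a tail to its barycentre, goes back to Hardy and Littlewood; see Blackwell and Dubins (1963). We show that this operation can be carried out asymptotically on the maximal sum while keeping both NSD and the marginal distributions.

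Section 2 collects the lemmas. The two exact constants are determined in Sect. 3. The NA examples and the bounds for (1.1) are given in Sect. 4.

We write $U_n=\max_{0\le k\le n}S_k$, $x^+=\max(x,0)$, $x^-=(-x)^+$, and $I(A)$ for the indicator of $A$. The variable $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$.

## 2 Preliminaries

The first two lemmas are known.

**Lemma 2.1** (Hu 2000) *Applying a nondecreasing function to each coordinate of an NSD vector gives an NSD vector.*

**Lemma 2.2** (Choi and Klass 1997) *If $X_1,\dots,X_n$ are independent with mean zero and $b\ge0$, then $E(U_n-b)^+\le2E(S_n-b)^+$. Applied to both $X_i$ and $-X_i$, this gives*
$$E(M_n-b)^+\le2E(|S_n|-b)^+.\tag{2.1}$$

The one-sided part of the next lemma is due to Shao (2000) for NA and to Hu (2000) for NSD variables. We give a proof that also covers the two-sided maximum.

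**Lemma 2.3** *Let $(X_1,\dots,X_n)$ be NSD and integrable, and let $f\in\mathcal C$. Then $Ef(U_n)\le Ef(U_n^*)$ and $Ef(M_n)\le Ef(M_n^*)$.*

*Proof* There is a nonnegative measure $\nu$ such that
$$f(y)=f(0)+\int_{[0,\infty)}(y-b)^+\,\nu(db).\tag{2.2}$$
For $M_n$ it is therefore enough to show that $\phi=b\vee M_n$ is a superadditive function of the summands. This can be checked for two coordinates at a time (Kemperman 1977).

Let $s$ and $t$ be the $i$th and $j$th summands, $i<j$, and fix the others. Then
$$\phi=\max\{g(s),\ \alpha+s+t,\ \beta-s-t\},$$
where $\alpha,\beta$ are constants and $g(s)=b\vee\max_{k<j}|S_k|$ is 1-Lipschitz. For each $s$ and all but finitely many $t$,
$$\frac{\partial\phi}{\partial t}=I\big(\alpha+s+t>g(s)\vee(\beta-s-t)\big)-I\big(\beta-s-t>g(s)\vee(\alpha+s+t)\big).$$
Both $s-g(s)$ and $s+g(s)$ are nondecreasing, so the right side is nondecreasing in $s$. Integration in $t$ gives superadditivity. For $U_n$, omit the absolute values and the term $\beta-s-t$. □

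**Remark 2.1** By Lemma 2.3, the best constants in the Rosenthal-type inequality for $EM_n^p$, $p>1$, are the same for NSD and for independent mean zero summands. We shall see that tail inequalities behave differently.

The next two lemmas provide the NSD examples.

**Lemma 2.4** *For every $\gamma\in(1,e)$ there is $t_0>0$ with the following property. For all $t,t'\ge t_0$ there is an NSD pair $(V_1,V_2)$ of standard normal variables, with a density depending continuously on $(t,t')$, such that $V=(V_1+V_2)/\sqrt2$ satisfies*
$$P(V\ge t)\ge\gamma\bar\Phi(t),\qquad P(V\le-t')\ge\gamma\bar\Phi(t').\tag{2.3}$$

*Proof* Choose $c<1$ with $e^c>\gamma$, and put
$$\eta_1(u)=\int_{-c}^\infty(u-s)^+e^{-s}\,ds,\qquad \eta_2(u)=\int_{-\infty}^R(s-u)^+e^{-s}\,ds.$$
We have $\eta_1(0)=1-(1-c)e^c<1$, while $\eta_2(0)\to1$ as $R\to\infty$. Fix $R$ with $\eta_1(0)<\eta_2(0)$.

The function $\eta_1\wedge\eta_2$ is nonnegative, vanishes outside $[-c,R]$, and has derivative $e^c-1$ at $0$. Moreover $(\eta_1\wedge\eta_2)(u)-e^{-u}$ is concave, being a minimum of two concave functions. After mollifying and multiplying by a number slightly less than 1, we obtain a smooth compactly supported $\eta\ge0$ and a number $\theta\in(0,1)$ with
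$$\eta''(u)\le\theta e^{-u},\qquad\eta'(0)>\gamma-1.$$
Choose a smooth compactly supported $\chi$ with $0\le\chi\le\varphi$ and $\eta'(0)\int\chi\ge\gamma-1$.

In the coordinates $v=(v_1+v_2)/\sqrt2$ and $w=(v_1-v_2)/\sqrt2$, define
$$H_t(v,w)=t^{-2}\varphi(t)\,\eta(u)\chi(w),\qquad u=t(v-t).$$
On the support of $H_t$, the point $(u,w)$ stays in a fixed compact set. Uniformly on this set, as $t\to\infty$,
$$(\partial_v^2-\partial_w^2)H_t\le\varphi(t)\big[\theta e^{-u}\varphi(w)+O(t^{-2})\big],$$
$$\varphi(v)\varphi(w)=\varphi(t)\big[e^{-u}\varphi(w)+O(t^{-2})\big].$$
Hence there is $t_0$ such that, for $t\ge t_0$, the support of $H_t$ lies in $\{v>0\}$ and $(\partial_v^2-\partial_w^2)H_t\le\varphi(v)\varphi(w)$.

Let $H(v,w)=H_t(v,w)+H_{t'}(-v,w)$. Then
$$\varphi(v)\varphi(w)-(\partial_v^2-\partial_w^2)H=\varphi(v_1)\varphi(v_2)-2\,\partial_{v_1}\partial_{v_2}H$$
is nonnegative. Since $H$ has compact support, this is a probability density with standard normal marginals. Its joint survival function is $\bar\Phi(v_1)\bar\Phi(v_2)-2H$, and $H\ge0$. The pair is thus negatively quadrant dependent. For two variables this is equivalent to NA (Joag-Dev and Proschan 1983), so the pair is NSD. Finally,
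$$P(V\ge t)=\bar\Phi(t)+\frac{\varphi(t)}t\,\eta'(0)\int\chi\ge\gamma\bar\Phi(t),$$
because $\bar\Phi(t)\le\varphi(t)/t$. The lower tail is treated in the same way. □

The levels in Lemma 2.4 may be chosen after looking at the other variables, and the choice need not be monotone.

**Lemma 2.5** *Let $t,t'\ge t_0$ be measurable with respect to a $\sigma$-field $\mathcal G$. Given $\mathcal G$, let $(V_1,V_2)$ have the law in Lemma 2.4. Suppose that $X_i=g_i(V_{l_i})$, where $l_i\in\{1,2\}$ is fixed and $g_i$ is a $\mathcal G$-measurable random nondecreasing function, possibly constant. Suppose also that the $g_i(Z_{l_i})$ are independent when $Z_1,Z_2$ are independent standard normal variables independent of $\mathcal G$. Then the $X_i$ are NSD, and $X_i$ has the law of $g_i(Z_{l_i})$.*

*Proof* Each of $V_1,V_2$, taken alone, is standard normal and independent of $\mathcal G$. This gives the marginal laws. If $\phi$ is superadditive then, given $\mathcal G$, the map $(v_1,v_2)\mapsto\phi(g_1(v_{l_1}),\dots,g_n(v_{l_n}))$ is superadditive. Apply the NSD property of the pair conditionally on $\mathcal G$, and take expectations. □

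The last lemma provides the NA examples.

**Lemma 2.6** *Let $\xi,X_2,X_3,\dots$ be finitely or infinitely many independent variables. Let $X_1=g(\xi,X_2,X_3,\dots)$, where $g$ is nonincreasing in each argument except the first. Then $X_1,X_2,\dots$ are NA.*

*Proof* Let $F$ and $G$ be bounded nondecreasing functions of the coordinates in disjoint finite sets $A$ and $B$. We may assume $1\notin B$. Condition on $\xi$ and on all $X_i$ with $i\notin B\cup\{1\}$. Then $F$ is nonincreasing and $G$ is nondecreasing in the independent variables $X_i$, $i\in B$. Independent variables are associated (Esary et al. 1967), so the conditional covariance is nonpositive. The conditional mean of $G$ is constant, and therefore $\operatorname{Cov}(F,G)\le0$. □

## 3 The best constants in the inequalities of Doob and Ville for NSD random variables

We first record the upper bound for (1.2).

**Theorem 3.1** *Let $(X_1,\dots,X_n)$ be NSD with mean zero. For all $f\in\mathcal C$ and $x>0$,*
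$$f(x)P(M_n\ge x)\le2Ef(|S_n^*|).\tag{3.1}$$

*Proof* By Markov's inequality and Lemma 2.3, the left side is at most $Ef(M_n^*)$. Now use (2.1) and (2.2). □

The next theorem is our main result. It shows that the factor 2, which is absent under independence, is necessary under NSD.

**Theorem 3.2** *Let $F$ be any distribution with mean zero and variance one. Let $p_n(x)$ be the supremum of $P(M_n\ge x\sqrt n)$ over all NSD vectors $(X_1,\dots,X_n)$ whose marginals all equal $F$. Then*
$$\lim_{x\to\infty}\frac{\liminf_{n\to\infty}p_n(x)}{P(|Z|\ge x)}=\lim_{x\to\infty}\frac{\limsup_{n\to\infty}p_n(x)}{P(|Z|\ge x)}=2e.\tag{3.2}$$

*Proof* For the upper bound, let $x>1$ and $b=x-1/x$, and take $f(y)=(y-b\sqrt n)^+$ in (3.1). The central limit theorem and uniform integrability give
$$\limsup_{n\to\infty}p_n(x)\le2xE(|Z|-b)^+.\tag{3.3}$$
As $x\to\infty$, we have $E(|Z|-b)^+\sim2\varphi(b)/b^2$ and $\varphi(b)\sim e\varphi(x)$. Thus
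$$xE(|Z|-b)^+\sim eP(|Z|\ge x),\tag{3.4}$$
which proves the upper bound.

For the lower bound, fix $\gamma\in(1,e)$, take $t_0$ from Lemma 2.4, and let $m=\lfloor n/3\rfloor$. We use three consecutive blocks of length $m$. The first two will be coupled in a way that depends on the extremes of the third.

Let $\xi_{li}$, for $l=1,2$ and $1\le i\le m$, be independent and uniform on $(0,1)$, and put
$$X'_{li}=F^{-1}(\xi_{li}/2),\qquad X''_{li}=F^{-1}\big((1+\xi_{li})/2\big).$$
Then $X'_{li}\le X''_{li}$, and the equal mixture of their laws is $F$. Also $a:=EX''_{li}=-EX'_{li}$ lies in $(0,1]$.

Let $N(v)$ be the $\Phi(v)$-quantile of the binomial distribution with parameters $m$ and $1/2$. Given a value $V_l$, let block $l$ consist of
$$X''_{l1},\dots,X''_{l,N(V_l)},\ X'_{l,N(V_l)+1},\dots,X'_{lm},$$
rearranged by an independent uniform random permutation. Each entry is nondecreasing in $V_l$. If $V_l$ is an independent standard normal variable, the block is an i.i.d. sample from $F$.

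Let $X_{2m+1},\dots,X_n$ be a further independent sample from $F$. Let $\mathcal G$ be generated by this sample, the $\xi_{li}$ and the two permutations. Denote by $T_l(N)$ the sum of block $l$ when $N$ upper values are used, and define the $\mathcal G$-measurable variables
$$W_m=\frac{T_1(\lfloor m/2\rfloor)+T_2(\lfloor m/2\rfloor)}{\sqrt m},\qquad R_m^{\pm}=\frac1{\sqrt m}\max_{0\le k\le m}\Big(\pm\sum_{i=1}^kX_{2m+i}\Big).$$
Fix $y>\sqrt3\,x$ and put
$$t=t_0\vee\frac{y-W_m-R_m^+}{a\sqrt2},\qquad t'=t_0\vee\frac{y+W_m-R_m^-}{a\sqrt2}.$$
Given $\mathcal G$, let $(V_1,V_2)$ have the law in Lemma 2.4. By Lemma 2.5, $(X_1,\dots,X_n)$ is NSD with all marginals equal to $F$.

By the de Moivre–Laplace theorem, $(2N(v)-m)/\sqrt m\to v$ for every $v$. The differences $X''_{li}-X'_{li}$, $1\le i\le m$, are i.i.d. with mean $2a$, and they are independent of $V_l$. The law of large numbers therefore gives
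$$T_l(N(V_l))-T_l(\lfloor m/2\rfloor)=a\sqrt m\,V_l+o_P(\sqrt m).$$
Adding these relations for $l=1,2$, we get
$$S_{2m}/\sqrt m=a\sqrt2\,V+W_m+o_P(1).$$
Consequently $M_n/\sqrt m\ge y-o_P(1)$ on each of the disjoint events $\{V\ge t\}$ and $\{V\le-t'\}$. Since $n/m\to3$, it follows from (2.3) that
$$p_n(x)\ge\gamma\big[E\bar\Phi(t)+E\bar\Phi(t')\big]-o(1).\tag{3.5}$$

Let $W,Z,Z'$ be independent centred normal variables with variances $2-2a^2$, $1$ and $1$. By the central limit theorem and Donsker's theorem, both $W_m+R_m^+$ and $-W_m+R_m^-$ converge in distribution to $W+|Z'|$. In (3.5), let $n\to\infty$ and then $y\downarrow\sqrt3\,x$. With $\Sigma=a\sqrt2\,Z+W+Z'$, we obtain
$$\begin{aligned}\liminf_{n\to\infty}p_n(x)&\ge2\gamma P\big(a\sqrt2\,Z+W+|Z'|\ge\sqrt3\,x,\ Z\ge t_0\big)\\&=4\gamma P\big(\Sigma\ge\sqrt3\,x,\ Z\ge t_0,\ Z'\ge0\big).\end{aligned}\tag{3.6}$$

The variable $\Sigma$ is normal with variance 3. It is independent of $Z-a\sqrt2\,\Sigma/3$ and of $Z'-\Sigma/3$. Hence
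$$P\big(Z\ge t_0,\ Z'\ge0\mid\Sigma\ge\sqrt3\,x\big)\to1\quad\text{as }x\to\infty.$$
The right side of (3.6) is thus asymptotic to $2\gamma P(|Z|\ge x)$. Letting $\gamma\uparrow e$ proves (3.2). □

**Corollary 3.1** *The constant 2 in Theorem 3.1 is best possible. This remains true if all summands are required to have one prescribed distribution with mean zero and finite positive variance.*

*Proof* Rescale to variance one. If (3.1) held with a constant $C$, then (3.3) would hold with $C$ in place of 2. By (3.4) and (3.2), $Ce\ge2e$. □

**Remark 3.1** For i.i.d. summands, the limit corresponding to (3.2) is 2, by the reflection principle. Consider a test of a specified regression function which rejects for large cumulative sums of residuals and is calibrated for i.i.d. errors of known variance. Under NSD errors with the same marginal, its worst-case asymptotic level is $e+o(1)$ times the nominal level, as the latter tends to zero.

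The same coupling determines the constant in (1.3).

**Theorem 3.3** *Let $\{Y_n,n\ge1\}$ be nonnegative and NSD, with $EY_n\le1$. For all $x>0$,*
$$P(Y_1\cdots Y_k\ge x\text{ for some }k\ge1)\le e/x,\tag{3.7}$$
*and the constant $e$ is best possible.*

*Proof* We may assume $x>e$. Let $b=\ln x-1$ and $\delta>0$. The variables $X_i=\ln(Y_i+\delta)$ are integrable, and they are NSD by Lemma 2.1. Ville's inequality for the independent factors $(Y_i^*+\delta)/(1+\delta)$ gives $P(U_n^*\ge u)\le(1+\delta)^ne^{-u}$. By Lemma 2.3,
$$P\Big(\max_{k\le n}Y_1\cdots Y_k\ge x\Big)\le E(U_n-b)^+\le E(U_n^*-b)^+\le(1+\delta)^n\frac ex.$$
Letting $\delta\downarrow0$ and then $n\to\infty$ proves (3.7).

For sharpness, fix $\gamma\in(1,e)$, $q\in(0,1)$ and $\lambda>0$. Let $Y_3,Y_4,\dots$ be i.i.d., equal to $1/q$ with probability $q$ and to $0$ otherwise. Let $\Pi$ be the maximum of their partial products, including the empty product. Then
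$$P(\Pi\ge q^{-k})=q^k,\qquad k=0,1,2,\dots,\tag{3.8}$$
so $P(\Pi\ge z)\ge q/z$ for all $z\ge1$.

Put $L(v)=e^{\lambda v-\lambda^2/2}$ and $t=t'=t_0\vee L^{-1}(x/\Pi)$. Given $Y_3,Y_4,\dots$, let $(V_1,V_2)$ have the law in Lemma 2.4, and set
$$Y_l=\exp\big(\lambda V_l/\sqrt2-\lambda^2/4\big),\qquad l=1,2.$$
By Lemma 2.5 the sequence is NSD, with all means equal to one. Since $Y_1Y_2=L(V)$, the probability in (3.7) is at least
$$\gamma E\bar\Phi(t)=\gamma P\big(L(Z)\Pi\ge x,\ Z\ge t_0\big)\ge\frac{\gamma q}x\,E\big[L(Z)I(Z\ge t_0,\ L(Z)\le x)\big].$$
The last expectation tends to $P(Z+\lambda\ge t_0)$ as $x\to\infty$. Now let $\lambda\to\infty$, $q\uparrow1$ and $\gamma\uparrow e$. □

## 4 Kolmogorov's inequality for NA and NSD random variables

In this section we show that the constant 1 already fails under negative association. In each example, the first variable supplies exactly what the later ones lack in order to reach the level.

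**Theorem 4.1**

(i) *Let $f\in\mathcal C$ be differentiable at $x>0$, with $f'(x)>0$. There is a bounded NA pair $(X_1,X_2)$ with symmetric marginals such that $f(x)P(M_2\ge x)>Ef(|S_2^*|)$.*

(ii) *Inequality (1.3) fails for NA sequences if $C<2$.*

*Proof* (i) Let $0<\varepsilon\le x/2$, and let $\xi$ and $X_2/\varepsilon$ be independent symmetric signs. Put $X_1=x-X_2^+$ if $\xi=1$, and $X_1=X_2^--x$ if $\xi=-1$. The pair has symmetric marginals, is NA by Lemma 2.6, and satisfies $M_2\ge x$ surely. On the other hand, $|S_2^*|$ is uniform on $\{x+\varepsilon,\ x,\ x-\varepsilon,\ x-2\varepsilon\}$. Hence
$$Ef(|S_2^*|)=f(x)-\tfrac12\varepsilon f'(x)+o(\varepsilon),$$
which is less than $f(x)$ for small $\varepsilon$.

(ii) Let $Y_2,Y_3,\dots$ be i.i.d., equal to $1/q$ with probability $q$ and to $0$ otherwise. Their maximal partial product $\Pi$ has the law (3.8), so $E\Pi^{-1}=1/(1+q)$. Put $Y_1=(1+q)/\Pi$. All means equal one, the sequence is NA by Lemma 2.6, and some partial product equals $1+q$ almost surely. Let $q\uparrow1$. □

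For example, $x=3$ and $\varepsilon=1$ in (i) give the uniform distribution on the four points $\pm(2,1)$, $\pm(3,-1)$. Here $P(M_2\ge3)=1$, whereas Kolmogorov's bound would be $5/6$. A longer sequence gives a larger violation.

**Theorem 4.2** *Let $K_{\rm NA}$ and $K_{\rm NSD}$ be the smallest constants for which (1.1) holds for all mean zero, square integrable NA and NSD vectors, respectively. Then*
$$1.4669\ldots=\frac\pi{\pi-1}\le K_{\rm NA}\le K_{\rm NSD}\le\frac{15}8.$$

*Proof* For the lower bound, let $s=(2\pi)^{-1/2}$. Let $X_2,\dots,X_{m+1}$ be independent, each equal to $\pm s/\sqrt m$ with equal probabilities, and put
$$R^\pm=\max_{0\le k\le m}\Big(\pm\sum_{i=1}^kX_{i+1}\Big).$$
With an independent symmetric sign $\xi$, set $X_1=1-R^+$ if $\xi=1$, and $X_1=R^--1$ if $\xi=-1$. Then $X_1$ is symmetric, the vector is NA by Lemma 2.6, and $M_{m+1}\ge1$ surely.

As $m\to\infty$, $R^+$ converges in distribution to $s|Z|$, and its fourth moments stay bounded. Therefore
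$$\sum_{i=1}^{m+1}EX_i^2=E(1-R^+)^2+s^2\longrightarrow1-2s\sqrt{2/\pi}+2s^2=1-\frac1\pi.$$
This proves $K_{\rm NA}\ge\pi/(\pi-1)$. The middle inequality holds because NA implies NSD.

For the upper bound we may take $x=2$. Put $\sigma^2=\sum EX_i^2$ and $c(z)=E(|S_n^*|-z)^+$, so that $\int_0^\infty c(z)\,dz=\sigma^2/2$. Doob's inequality for the submartingale $(|S_k^*|-z)^+$, and inequality (2.1), give respectively
$$c(z)\ge(1+2z)P(M_n^*\ge1+3z),\qquad c(z)\ge\tfrac12E(M_n^*-z)^+.$$
Integrate the first bound over $[0,1/3]$ and the second over $[1/3,\infty)$. We get $\sigma^2/2\ge E\psi(M_n^*)$, where
$$\psi(y)=\int_0^{1/3}(1+2z)I(y\ge1+3z)\,dz+\frac14\Big(\big(y-\tfrac13\big)^+\Big)^2.$$
By the inequality between arithmetic and geometric means,
$$\psi(1+u)=\frac{13u^2}{36}+\frac{2u}3+\frac19\ge\frac{6+\sqrt{13}}9\,u\qquad(0\le u\le1),$$
$$\psi(1+u)=\frac{u^2}4+\frac u3+\frac59\ge\frac{1+\sqrt5}3\,u\qquad(u\ge1).$$
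Both coefficients exceed $16/15$, since $\sqrt{13}>3.6$ and $\sqrt5>2.2$. Thus $\psi(y)\ge\frac{16}{15}(y-1)^+$ for all $y\ge0$. By Lemma 2.3,
$$4P(M_n\ge2)\le4E(M_n^*-1)^+\le4\cdot\frac{15}{16}\cdot\frac{\sigma^2}2=\frac{15}8\,\sigma^2.\qquad\square$$

**Remark 4.1** The constant 2 that the Rosenthal-type inequality gives in (1.1) can therefore be lowered, but not below $\pi/(\pi-1)$. By Corollary 3.1, no such improvement holds for all convex test functions at once. We have not determined $K_{\rm NA}$ or $K_{\rm NSD}$, nor the best constants in (1.2) and (1.3) within the NA class.
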